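# On Bayesian consistency: exact information thresholds at every order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xing and Ranneby proved strong Hellinger consistency from a bound on the likelihood ratio raised to a power $\alpha>1$. Their condition bounds the growth of an information of order $\alpha$. We extend the theorem to every order $\alpha>0$ and find the best constant. Assume Kullback-Leibler support, and discard a set of exponentially small prior mass. The posterior mass at Hellinger distance at least $\varepsilon$ then vanishes exponentially, provided that on all subsets of that region of prior mass at least $e^{-nc}$ the information per observation is bounded by a constant below $-\kappa_\alpha\log(1-\varepsilon^2/2)$. Here $\kappa_\alpha=\alpha/(1-\alpha)$ for $\alpha\le 2/3$ and $\kappa_\alpha=2$ for $\alpha\ge 2/3$. If the true distribution has no atoms, the threshold cannot be raised at any order. We obtain corresponding exact thresholds for bounded $\phi$-divergences.

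**Keywords:** Hellinger consistency, posterior distribution, Rényi divergence, Sibson information.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

By the theorem of Schwartz (1965), a prior that charges all Kullback-Leibler neighborhoods of the true density has a weakly consistent posterior. Hellinger consistency needs more, as an example in Barron et al. (1999) shows. Barron (1988) and Xing and Ranneby (2008b) characterized exponential consistency by the existence of suitable tests or exceptional sets. Explicit sufficient conditions bound some measure of the complexity of the prior. The standard choices are bracketing entropy (Barron et al., 1999), metric entropy (Ghosal et al., 1999) and sums of powers of prior masses (Walker, 2004; Xing and Ranneby, 2008c). A recent alternative uses sieves selected by the posterior (Bariletto and Walker, 2026).

The work closest to ours is Theorem 1 of Xing and Ranneby (2008a), where complexity is measured by a moment of order $\alpha>1$ of the likelihood ratio. We ask which orders can be used, how fast the moment may grow, and which losses it controls. We show that every positive order can be used once the moment is normalized as in Sibson (1969). For a nonatomic true distribution we find the exact critical growth rate, both for the Hellinger distance and for general bounded $\phi$-divergences.

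Let $\mathbb F$ be the set of probability densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\mathbb X$. Put
$$H(f,g)=\Big(\int(\sqrt f-\sqrt g)^2\,d\mu\Big)^{1/2},\qquad K(f,g)=\int f\log\frac fg\,d\mu .$$
We give $\mathbb F$ the Borel $\sigma$-algebra of $H$, use jointly measurable versions of $(f,x)\mapsto f(x)$, and consider only measurable subsets. The distribution with density $f$ is $F$, and $f^n$ is the product density on $\mathbb X^n$. The observations $X_1,X_2,\dots$ are independent with density $f_0$, and $E$ denotes expectation over them. For a prior $\Pi$ write
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad Z_n(A)=\int_AR_n(f)\,\Pi(df),\qquad \Pi_n(A)=\frac{Z_n(A)}{Z_n(\mathbb F)} .$$
Let $A_\varepsilon=\{f:H(f,f_0)\ge\varepsilon\}$. We say that $\Pi$ has *Kullback-Leibler support* if $\Pi\{f:K(f_0,f)<\delta\}>0$ for every $\delta>0$.

Call a set $A$ *negligible* if $E\sqrt{Z_n(A)}\le e^{-nb}$ for some $b>0$ and all large $n$. Finite unions of negligible sets are negligible. Under Kullback-Leibler support, for each $\delta>0$ we have $Z_n(\mathbb F)\ge e^{-n\delta}$ almost surely for all large $n$ (Barron et al., 1999, Lemma 4). Markov's inequality and the Borel-Cantelli lemma then show that the posterior probability of a negligible set tends to zero exponentially fast, almost surely.

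The Rényi divergence is
$$D_\alpha(f,g)=\frac1{\alpha-1}\log\int f^\alpha g^{1-\alpha}\,d\mu ,$$
with $D_1=K$ and $D_\infty(f,g)=\log\operatorname{ess\,sup}f/g$. It is additive over products, and it is nondecreasing and left-continuous in $\alpha\in(0,\infty]$; see van Erven and Harremoës (2014).

If $\Pi(B)>0$, let $\Pi_B$ be the prior conditioned on $B$. Sibson's information of order $\alpha\in(0,\infty)$ is
$$
\begin{aligned}
I_n^\alpha(B)&=\min_q\ \frac1{\alpha-1}\log\int e^{(\alpha-1)D_\alpha(f^n,q)}\,\Pi_B(df)\\
&=\frac{\alpha}{\alpha-1}\log\int_{\mathbb X^n}\Big(\int f^n(x)^\alpha\,\Pi_B(df)\Big)^{1/\alpha}\mu^n(dx).
\end{aligned}\tag{1}
$$
The minimum is over densities $q$ on $\mathbb X^n$. By Hölder's inequality, a finite minimum is attained by normalizing the integrand in the second line. For $\alpha=1$ we take Shannon's mutual information $I^1_n(B)=\min_q\int K(f^n,q)\,\Pi_B(df)$. The quantity $I_n^\alpha(B)$ is nondecreasing in $\alpha$ and in $n$. When $f_0>0$, the outer integral in the second line of (1) equals $E\big(\int R_n^\alpha\,d\Pi_B\big)^{1/\alpha}$.

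Section 2 contains the sufficient conditions, Section 3 proves their optimality, and Section 4 gives applications.

## 2 Strong posterior consistency

For $0<\varepsilon<\sqrt2$ put
$$r_\alpha(\varepsilon)=\kappa_\alpha\log\frac1{1-\varepsilon^2/2},\qquad 
\kappa_\alpha=\begin{cases}\alpha/(1-\alpha),&0<\alpha\le2/3,\\ 2,&\alpha\ge2/3.\end{cases}$$

**Theorem 1.** *Let $0<\alpha<\infty$, $0<\varepsilon<\sqrt2$ and $0\le r<r_\alpha(\varepsilon)$. Assume that $\Pi$ has Kullback-Leibler support, and that there are $c>0$ and sets $\mathcal F_n\subset\mathbb F$ such that, for all large $n$,*

(i) *$I_n^\alpha(B)\le nr$ for every $B\subset A_\varepsilon\cap\mathcal F_n$ with $\Pi(B)\ge e^{-nc}$;*

(ii) *$\Pi(A_\varepsilon\setminus\mathcal F_n)\le e^{-nc}$.*

*Then $\Pi_n(A_\varepsilon)\to0$ exponentially fast, almost surely. For $\alpha>1$, condition* (i) *may be replaced by*

(i′) $E\Big(\int_{A_\varepsilon\cap\mathcal F_n}R_n(f)^\alpha\,\Pi(df)\Big)^{1/\alpha}\le e^{n(1-1/\alpha)r}$.

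Theorem 1 of Xing and Ranneby (2008a) is the case of (i′) with $r<\varepsilon^2$. For $\alpha\ge2/3$ our threshold exceeds $\varepsilon^2$, and it tends to infinity as $\varepsilon\to\sqrt2$. Those authors observe that their statement is false for $\alpha\le1$. The normalization in (1) removes this obstacle, because for $\alpha<1$ it turns (i) into a lower bound on the moment. For instance, at $\alpha=1/2$ condition (i) reads
$$\iint\Big(1-\frac{H(f,g)^2}2\Big)^n\,\Pi_B(df)\,\Pi_B(dg)\ge e^{-nr}.$$

We derive Theorem 1 from a result in which the permitted information may depend on $f$. Define
$$\ell_\alpha(r)=\int_0^re^{(1-1/\alpha)t}\,dt,\qquad 0\le r\le\infty,\quad 0<\alpha\le\infty .$$
This function is increasing in $r$ and nondecreasing in $\alpha$. Let $\mathcal L$ be the class of random variables $L\ge0$ with $\mathbb EL=1$. If $L$ is defined under a probability $P$, let $D_\alpha(L)$ be the Rényi divergence of $L\,dP$ from $P$, and put $J_\alpha(L)=\ell_\alpha(D_\alpha(L))$. With $\|L\|_\alpha=(\mathbb EL^\alpha)^{1/\alpha}$, this means
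$$J_\alpha(L)=\frac{\|L\|_\alpha-1}{1-1/\alpha}\quad(\alpha\neq1),\qquad J_1(L)=\mathbb E\,L\log L .$$
By monotone convergence, $J_\alpha(L)$ is nondecreasing and left-continuous in $\alpha$.

A *loss* is a continuous function $\phi:[0,\infty)\to\mathbb R$ for which $\phi(u)/u$ has a finite limit $\phi_\infty$ as $u\to\infty$. Set
$$d_\phi(f,g)=\int g\,\phi(f/g)\,d\mu ,$$
where the integrand is $\phi_\infty f$ on $\{g=0\}$. The squared Hellinger distance and the $L_1$ distance are of this form. We call $\phi$ *$\alpha$-admissible* if
$$\mathbb E\phi(L)\le J_\alpha(L)\qquad\text{for all }L\in\mathcal L .$$

**Theorem 2.** *Let $0<\alpha\le\infty$, let $\phi$ be an $\alpha$-admissible loss, and let $A\subset\mathbb F$. Assume that there are constants $c,C>0$, sets $\mathcal F_n\subset\mathbb F$, and families $\mathcal Q_n$ of at most $e^{nC}$ densities on $\mathbb X^n$ such that, for all large $n$,*

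(a) *for each $f\in A\cap\mathcal F_n$ there is $q\in\mathcal Q_n$ with*
$$\ell_\alpha\big(D_\alpha(f^n,q)/n\big)\le d_\phi(f,f_0)-c;$$

(b) *$\Pi(A\setminus\mathcal F_n)\le e^{-nc}$.*

*Then $A$ is negligible.*

The proof uses the hypothesis at a sample size $m$ that is a small multiple of $n$. This gives a covering of most of $A$ by Rényi balls, and admissibility separates the convex hull of each piece from $f_0$. We need four lemmas.

**Lemma 1.** *For every loss $\phi$, the function $d_\phi$ is bounded on $\mathbb F\times\mathbb F$ and uniformly continuous for the $L_1$ distance, hence also for $H$. If $\phi$ is $\alpha$-admissible with $\alpha<1$, then $d_\phi\le\ell_\alpha(\infty)=\alpha/(1-\alpha)$.*

*Proof.* Boundedness holds because $|\phi(u)|$ is at most a constant times $1+u$. The function $\Phi(u,v)=v\phi(u/v)$, with $\Phi(u,0)=\phi_\infty u$, is continuous and positively homogeneous on $[0,\infty)^2$. Given $\eta>0$, there is therefore an $M$ with
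$$|\Phi(z)-\Phi(z')|\le\eta(|z|+|z'|)+M|z-z'| .$$
Indeed, this holds on the compact set $|z|+|z'|=1$ by uniform continuity, and it extends by homogeneity. Integrating gives the uniform continuity of $d_\phi$.

For the last assertion put $g_\tau=(1-\tau)g+\tau f$ with $0<\tau<1$. Under $g_\tau$ the ratio $f/g_\tau$ belongs to $\mathcal L$, so $d_\phi(f,g_\tau)\le\ell_\alpha(\infty)$. Let $\tau\to0$. □

**Lemma 2.** *Let $1\le\alpha\le\infty$, let $\phi$ be $\alpha$-admissible and let $\eta>0$. For all $\beta<\alpha$ sufficiently close to $\alpha$,*
$$\mathbb E\phi(L)\le J_\beta(L)+\eta\qquad\text{for all }L\in\mathcal L. \tag{2}$$

*Proof.* Otherwise there are $\beta_k\uparrow\alpha$, $L_k\in\mathcal L$ and a constant $M$ with
$$J_{\beta_k}(L_k)<\mathbb E\phi(L_k)-\eta\le M .$$
The sequence $L_k$ is tight, so we may assume that $L_k\to L$ in law, where $\mathbb EL\le1$.

Fix $b<1$. The variables $L_k^b$ are uniformly integrable, and $J_b(L_k)\le M$ for large $k$. Hence $\mathbb EL\ge\|L\|_b\ge1-M(1-b)/b$. Letting $b\uparrow1$ gives $\mathbb EL=1$. Thus the $L_k$ are uniformly integrable, and $\mathbb E\phi(L_k)\to\mathbb E\phi(L)$.

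For any $b<\alpha$ with $b\ne1$ we now have
$$J_b(L)\le\liminf_kJ_b(L_k)\le\mathbb E\phi(L)-\eta .$$
The first inequality follows from uniform integrability if $b<1$ and from Fatou's lemma if $b>1$. Letting $b\uparrow\alpha$ contradicts admissibility. □

The next lemma turns a bound for $m$ observations into a covering by balls for one observation, with an arbitrarily small loss in the radius. Factorization into predictive densities is a standard device for the Kullback-Leibler risk; see Yang and Barron (1999). Related comparisons of information and metric entropy are due to Haussler and Opper (1997).

**Lemma 3.** *Suppose that either $0<\beta<1$ and $\beta\le\alpha$, or $1<\beta<\alpha$. Let $r\ge0$ and $\sigma>0$. There is a constant $C_0$ such that the following holds for all large $m$. If $G\subset\mathbb F$ and a density $q$ on $\mathbb X^m$ satisfy $D_\alpha(f^m,q)\le mr$ for all $f\in G$, then $G$ is covered, up to prior mass $e^{-m^2}$, by at most $e^{mC_0}$ balls of the form $\{f:D_\beta(f,g)\le r+\sigma\}$ with $g\in\mathbb F$.*

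*Proof.* Write $q(x)=\prod_{i=1}^mg_i(x_i)$ almost everywhere, where the conditional density $g_i\in\mathbb F$ depends measurably on $x_1,\dots,x_{i-1}$. Let $Q$ be the distribution with density $q$. Fix $f\in G$ and put
$$a_i=\int f^\beta g_i^{1-\beta}\,d\mu,\qquad w_i=\prod_{j\le i}f(x_j)^\beta g_j(x_j)^{1-\beta},\qquad t=e^{(\beta-1)(r+\sigma)},$$
with $w_0=1$ and $0\cdot\infty=0$. Let
$$T_f=\{x\in\mathbb X^m: D_\beta(f,g_i)\le r+\sigma\text{ for some }i\le m\}.$$
We claim that, for a constant $C'$ and all large $m$, both depending only on $\alpha,\beta,r,\sigma$,
$$Q(T_f)\ge e^{-mC'} .\tag{3}$$

Suppose first that $\beta<1$. Outside $T_f$ every $a_i$ is less than $t$. Since $a_i$ depends only on $x_1,\dots,x_{i-1}$, integration in the order $x_m,\dots,x_1$ gives $\int_{T_f^c}w_m\le t^m$. On the other hand, $\int w_m\ge e^{(\beta-1)mr}$. By Hölder's inequality,
$$Q(T_f)^{1-\beta}\ge\int_{T_f}w_m\ge e^{(\beta-1)mr}\big(1-e^{(\beta-1)m\sigma}\big),$$
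which proves (3).

Suppose next that $1<\beta<\alpha$. By lowering $\alpha$ we may assume that it is finite. Now $a_i\ge1$ and $\int w_i=\int w_{i-1}a_i$, so all these integrals are bounded by $\int w_m\le e^{(\beta-1)mr}$. In particular $a_i<\infty$ almost everywhere on $\{w_{i-1}>0\}$, and successive integration gives $\int w_m/\prod_ia_i=1$. Outside $T_f$ every $a_i$ exceeds $t$, so $T_f^c$ contributes at most $e^{-(\beta-1)m\sigma}$ to this integral. Hence, for large $m$,
$$\frac12\le\int_{T_f}w_m=\int_{T_f}\Big(\frac{f^m}q\Big)^\beta dQ\le e^{(\alpha-1)mr\beta/\alpha}\,Q(T_f)^{1-\beta/\alpha},$$
where the last step is Hölder's inequality. This proves (3) again.

Draw $k=\lceil m^2e^{mC'}\rceil$ independent points from $Q$, and use the resulting $km$ conditional densities as centers. By (3), each $f\in G$ is left uncovered with probability at most $e^{-m^2}$. By Fubini's theorem, some realization leaves uncovered a subset of $G$ of prior mass at most $e^{-m^2}$. □

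**Lemma 4.** *Let $0<\beta<\infty$, $\beta\ne1$, and let $\phi$ be a loss satisfying* (2). *If $\nu$ is a probability measure on a ball $\{f:D_\beta(f,g)\le r\}$ and $\bar f=\int f\,\nu(df)$, then*
$$\int d_\phi(f,\bar f)\,\nu(df)\le\ell_\beta(r)+\eta .$$

*Proof.* Put $v(x)=\big(\int f(x)^\beta\,\nu(df)\big)^{1/\beta}$. If $0<\bar f(x)<\infty$, the variable $f(x)/\bar f(x)$ belongs to $\mathcal L$ under $\nu$. If $\bar f(x)=0$, then $f(x)=0$ for $\nu$-almost all $f$. Apply (2) at each $x$ of the first kind, multiply by $\bar f(x)$ and integrate. This gives
$$\int d_\phi(f,\bar f)\,\nu(df)\le\frac{\int v\,d\mu-1}{1-1/\beta}+\eta .$$
For $\beta<1$, Hölder's inequality yields
$$\Big(\int v\,d\mu\Big)^\beta\ge\int v^\beta g^{1-\beta}\,d\mu=\int e^{(\beta-1)D_\beta(f,g)}\,\nu(df)\ge e^{(\beta-1)r}.$$
For $\beta>1$ both inequalities are reversed. In either case the fraction above is at most $\ell_\beta(r)$. □

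*Proof of Theorem 2.* The numbers $D_\alpha(f^n,q)/n$ that satisfy the inequality in (a) are bounded by a constant $r^*$. For $\alpha\ge1$ this holds because $\ell_\alpha(r)\ge r$ and $d_\phi$ is bounded. For $\alpha<1$ it holds because the right side in (a) is at most $\ell_\alpha(\infty)-c$, by Lemma 1.

We choose $\beta$ so that Lemma 3 applies and (2) holds with $\eta=c/4$. If $\alpha<1$, take $\beta=\alpha$. Otherwise use Lemma 2, with $\beta>1$ when $\alpha>1$. Next choose $\sigma>0$ such that
$$\ell_\beta(u+2\sigma)\le\ell_\beta(u)+c/4\qquad\text{for }0\le u\le r^* .$$

For large $m$, condition (a) shows that $A\cap\mathcal F_m$ is covered by the sets
$$G(q,k)=\{f:\ D_\alpha(f^m,q)\le m(k+1)\sigma,\ \ d_\phi(f,f_0)\ge\ell_\alpha(k\sigma)+c\},$$
where $q\in\mathcal Q_m$ and $k$ is an integer in $[0,r^*/\sigma]$. Apply Lemma 3 to each of them. For a constant $C_1>0$ and all large $m$, the set $A$ is then covered, up to prior mass $e^{-mc}+e^{-m}$, by at most $e^{mC_1}$ sets of the form
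$$B=G(q,k)\cap\{f:D_\beta(f,g)\le(k+2)\sigma\}.$$

Let $\nu$ be any probability measure on such a set $B$, with mean $\bar f$. By Lemma 4,
$$\int d_\phi(f,\bar f)\,d\nu\le\ell_\beta((k+2)\sigma)+\frac c4\le\ell_\alpha(k\sigma)+\frac c2\le\int d_\phi(f,f_0)\,d\nu-\frac c2 .$$
Lemma 1 now gives $H(\bar f,f_0)\ge\delta$, where $\delta>0$ depends only on $\phi$ and $c$.

We next use the argument of Walker (2004); see also Choi and Ramamoorthi (2008, Lemma 3.6). When $Z_i(B)>0$,
$$Z_{i+1}(B)=Z_i(B)\,\frac{\bar f(X_{i+1})}{f_0(X_{i+1})},$$
where $\bar f$ is the mean of the probability measure on $B$ proportional to $R_i\,d\Pi$. When $Z_i(B)=0$, also $Z_{i+1}(B)=0$. Taking successive conditional expectations gives $E\sqrt{Z_n(B)}\le(1-\delta^2/2)^n$ for every $n$.

Every set $N$ satisfies $E\sqrt{Z_n(N)}\le\sqrt{\Pi(N)}$. Hence, by subadditivity of the square root,
$$E\sqrt{Z_n(A)}\le\big(e^{-mc}+e^{-m}\big)^{1/2}+e^{mC_1-n\delta^2/2}$$
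for all large $m$ and all $n$. With $m=\lfloor n\delta^2/(4C_1)\rfloor$ both terms are exponentially small in $n$. □

We say that a set $A$ has *$\alpha$-rate at most $r$* if conditions (i) and (ii) of Theorem 1 hold, for some $c$ and $\mathcal F_n$, with $A$ in place of $A_\varepsilon$. For $\alpha>1$ we also allow (i′) instead of (i). This property passes to subsets of $A$.

**Corollary 1.** *Let $0<\alpha<\infty$ and let $\phi$ be an $\alpha$-admissible loss. If $A$ has $\alpha$-rate at most $r$ and $\inf_{f\in A}d_\phi(f,f_0)>\ell_\alpha(r)$, then $A$ is negligible.*

*Proof.* Choose $r'>r$ and $t$ with $\ell_\alpha(r')<t<\inf_Ad_\phi(f,f_0)$.

Assume (i). For a set $B$ as in (i), let $q_B$ attain the minimum that defines $I_n^\alpha(B)$, and put $B'=\{f\in B:D_\alpha(f^n,q_B)\le nr'\}$. By Markov's inequality, $\Pi_B(B\setminus B')$ is at most $e^{-n(\alpha-1)(r'-r)}$ if $\alpha>1$, and at most $r/r'$ if $\alpha=1$. If $\alpha<1$, then (1) gives
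$$e^{-n(1-\alpha)r}\le\Pi_B(B')+e^{-n(1-\alpha)r'} .$$
In all cases $\Pi_B(B')\ge e^{-nr'}$ for large $n$, uniformly in $B$.

Start with $B=A\cap\mathcal F_n$, and replace $B$ by $B\setminus B'$ as long as $\Pi(B)>e^{-nc}$. The procedure stops after at most $\lceil nce^{nr'}\rceil$ steps. Theorem 2 applies, with the union of the removed sets as sieve and the densities $q_B$ as $\mathcal Q_n$.

Now assume (i′). Put $a(f)=F(f_0>0)$ and $A'=\{f\in A:a(f)\ge1-\eta\}$, where $\eta>0$ is small. The set $A\setminus A'$ is negligible because $EZ_n(A\setminus A')\le(1-\eta)^n$. We may thus assume that $\Pi(A')>0$. For $f\in A'$ let $\tilde f=f1_{\{f_0>0\}}/a(f)$. Then
$$\int|\tilde f-f|\,d\mu\le2\eta,\qquad R_n(f)\le R_n(\tilde f)\le(1-\eta)^{-n}R_n(f).$$
Let $q_n$ be the density proportional to $\big(\int_{A'\cap\mathcal F_n}(\tilde f^n)^\alpha\,d\Pi\big)^{1/\alpha}$, or any density if $\Pi(A'\cap\mathcal F_n)=0$. By (i′),
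$$\int_{A'\cap\mathcal F_n}e^{(\alpha-1)D_\alpha(\tilde f^n,q_n)}\,\Pi(df)\le(1-\eta)^{-n\alpha}e^{n(\alpha-1)r}.$$
For small $\eta$, Markov's inequality and (ii) show that $\{f\in A':D_\alpha(\tilde f^n,q_n)>nr'\}$ has exponentially small prior mass. Also, Lemma 1 gives $d_\phi(\tilde f,f_0)\ge t$ on $A'$.

Apply Theorem 2 to the image of $\Pi_{A'}$ under $f\mapsto\tilde f$, with the set $\{h:d_\phi(h,f_0)\ge t\}$ and the sieve $\{h:D_\alpha(h^n,q_n)\le nr'\}$. Since $R_n(f)\le R_n(\tilde f)$, it follows that $A'$ is negligible. □

*Proof of Theorem 1.* By Corollary 1, it suffices to find an $\alpha$-admissible loss with $d_\phi(f,f_0)\ge\ell_\alpha(r_\alpha(\varepsilon))$ on $A_\varepsilon$.

Let $\alpha\le2/3$. For $L\in\mathcal L$, Hölder's inequality gives $\mathbb EL^{2/3}\le(\mathbb E\sqrt L)^{2/3}(\mathbb EL)^{1/3}$. Hence
$$\|L\|_\alpha\le\|L\|_{2/3}\le\mathbb E\sqrt L ,$$
so $\phi(u)=\kappa_\alpha(1-\sqrt u)$ is admissible. On $A_\varepsilon$ we have $d_\phi(f,f_0)\ge\kappa_\alpha\varepsilon^2/2=\ell_\alpha(r_\alpha(\varepsilon))$.

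Let $\alpha>2/3$, and put $\rho=1-\varepsilon^2/2$ and $h(y)=\ell_\alpha(-2\log y)$ for $0<y\le1$. Since $h'(y)=-2y^{2/\alpha-3}$, the function $h$ is decreasing and convex. Since $D_\alpha\ge D_{1/2}$, we have $J_\alpha(L)\ge h(\mathbb E\sqrt L)$. Therefore
$$\phi(u)=h(\rho)+h'(\rho)(\sqrt u-\rho)$$
is admissible. On $A_\varepsilon$ we have $\int\sqrt{ff_0}\,d\mu\le\rho$, so $d_\phi(f,f_0)\ge h(\rho)=\ell_\alpha(r_\alpha(\varepsilon))$. □

## 3 Optimality of the conditions

The following construction adapts the counterexample of Barron (1988) and Barron et al. (1999). We let the densities oscillate with different laws on different parts of the sample space. This freedom produces the threshold for orders below $2/3$.

**Proposition 1.** *Let $F_0$ be nonatomic, $0<\alpha\le\infty$ and $\eta>0$. Let $p_1,\dots,p_k>0$ have sum one, and let $L_1,\dots,L_k\in\mathcal L$ satisfy $J_\alpha(L_j)<\infty$. There are a set $G\subset\mathbb F$ and a density $g$ such that, for all $f\in G$ and every loss $\phi$,*
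$$d_\phi(f,f_0)=\sum_jp_j\,\mathbb E\phi(L_j),\qquad \ell_\alpha(D_\alpha(f,g))=\sum_jp_jJ_\alpha(L_j).\tag{4}$$
*Moreover, there is a prior with Kullback-Leibler support, carried by $G\cup\{f:H(f,f_0)<\eta\}$, for which $\Pi_n(G)\to1$ almost surely.*

*Proof.* Some measurable map $U:\mathbb X\to[0,1)$ is uniformly distributed under $F_0$. The map $h\mapsto f_0\cdot(h\circ U)$ preserves likelihood ratios and all divergences involved. We may therefore take $\mathbb X=[0,1)$ with Lebesgue measure and $f_0=1$.

Realize each $L_j$ as a Borel function on $[0,1)$, extended periodically. Divide $[0,1)$ into intervals $\Delta_j$ of lengths $p_j$. At level $N$, divide each $\Delta_j$ into $N^4$ equal cells. On a cell $[a,a+l)\subset\Delta_j$ put
$$f(x)=L_j\big((x-a)/l+\theta\big),$$
where the shifts $\theta$ are uniform on $[0,1)$ and independent for different cells. Let $\nu_N$ be the law of $f$, and let $G$ be the set of all densities so obtained, over all levels. Translation is continuous in $L_1$, so $G$ is $\sigma$-compact.

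The first identity in (4) is immediate. For the second, put $S=\sum_jp_j\|L_j\|_\alpha$ and $g=\|L_j\|_\alpha/S$ on $\Delta_j$. If $\alpha\notin\{1,\infty\}$, then $\int f^\alpha g^{1-\alpha}=S^\alpha$. If $\alpha=\infty$, then $\operatorname{ess\,sup}f/g=S$. If $\alpha=1$, then $g=1$. Each case gives (4).

Let $h_i$ equal $1+1/i$ on $[0,1/2)$ and $1-1/i$ on $[1/2,1)$. Then $K(f_0,h_i)\to0$, $H(h_i,f_0)\le1/i$ and $\int\sqrt{h_i}\le1-1/(8i^2)$. Put half of the prior mass on the $h_i$ with $i>\max(1,1/\eta)$, using weights proportional to $e^{-2i}$. Put the other half on the $\nu_N$, using weights proportional to $N^{-2}$. This prior has Kullback-Leibler support.

Let $Y_n$ be the contribution of the first half to $Z_n(\mathbb F)$. Splitting the sum at $i=n^{1/3}$ gives
$$E\sqrt{Y_n}=O\Big(\sum_ie^{-i-n/(8i^2)}\Big)=O\big(e^{-n^{1/3}/8}\big).$$
Thus $\sum_n nE\sqrt{Y_n}<\infty$, and $n^2Y_n\to0$ almost surely.

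The probability that two of $X_1,\dots,X_n$ lie in the same cell of level $n$ is at most $n^{-2}$. If no two do, then $\int R_n\,d\nu_n=1$, by independence of the shifts. Almost surely, therefore, $Z_n(G)$ is at least a positive constant times $n^{-2}$ for all large $n$. Hence $\Pi_n(G^c)\le Y_n/Z_n(G)\to0$. □

Suppose that the common value of $D_\alpha(f,g)$ in (4) is at most $r$, and that $\alpha<\infty$. Taking $q=g^n$ in the definition of $I^\alpha_n$ shows that every set $A$ with $\Pi(A\setminus G)=0$ satisfies (i) and (ii) with $\mathcal F_n=\mathbb F$. For $\alpha>1$ such a set also satisfies (i′), by the second line of (1).

For $0<y\le1$, let $L^{(y)}$ equal $y^{-2}$ with probability $y^2$ and $0$ otherwise. Then $\mathbb E\sqrt{L^{(y)}}=y$, and $D_\alpha(L^{(y)})=-2\log y$ for every $\alpha$.

**Theorem 3.** *Let $F_0$ be nonatomic.*

1. *Let $0<\alpha<\infty$, $0<\varepsilon<\sqrt2$ and $r>r_\alpha(\varepsilon)$. There is a prior with Kullback-Leibler support that satisfies* (i) *and* (ii), *and also* (i′) *when $\alpha>1$, for which $\Pi_n(A_\varepsilon)\to1$ almost surely. For $\alpha\ge2/3$ the same is true at $r=r_\alpha(\varepsilon)$.*
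2. *If a loss $\phi$ is not $\alpha$-admissible, there are a prior with Kullback-Leibler support and a set $A$ satisfying* (a) *and* (b) *of Theorem 2 for which $\Pi_n(A)\to1$ almost surely.*

*Proof.* For part 1, put $\rho=1-\varepsilon^2/2$ and apply Proposition 1 with $\eta=\varepsilon$. If $\alpha\ge2/3$, use the single variable $L^{(\rho)}$. Then $H(f,f_0)=\varepsilon$ and $D_\alpha(f,g)=r_\alpha(\varepsilon)$ on $G$.

If $\alpha<2/3$, use $L_1=1$ and $L_2=L^{(y)}$, where $y<\rho$ and $p_2=(1-\rho)/(1-y)$. Again $H(f,f_0)=\varepsilon$ on $G$, and
$$\ell_\alpha(D_\alpha(f,g))\le\kappa_\alpha\frac{1-\rho}{1-y}=\frac{\ell_\alpha(r_\alpha(\varepsilon))}{1-y}.$$
For small $y$ this is less than $\ell_\alpha(r)$. In both cases $G\subset A_\varepsilon$ and $\Pi(A_\varepsilon\setminus G)=0$, which proves part 1.

For part 2, apply Proposition 1 to a single $L$ with $J_\alpha(L)<\mathbb E\phi(L)$, and take $A=G$, $\mathcal F_n=\mathbb F$ and $\mathcal Q_n=\{g^n\}$. □

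The same arguments determine the threshold for any loss. Define
$$\Gamma_{\alpha,\phi}(t)=\inf\Big\{\sum_jp_jJ_\alpha(L_j):\ \sum_jp_j\,\mathbb E\phi(L_j)\ge t\Big\},$$
where the infimum is over finite probability vectors $(p_j)$ and variables $L_j\in\mathcal L$. Let $t^*$ be the supremum of $\mathbb E\phi(L)$ over bounded $L\in\mathcal L$.

**Theorem 4.** *Let $0<\alpha<\infty$ and $0\le r<\infty$. Let $\phi$ be any loss, let $\phi(1)<t<t^*$, and put $A=\{f:d_\phi(f,f_0)\ge t\}$.*

1. *If $\ell_\alpha(r)<\Gamma_{\alpha,\phi}(t)$ and $A$ has $\alpha$-rate at most $r$, then $A$ is negligible.*
2. *If $\ell_\alpha(r)>\Gamma_{\alpha,\phi}(t)$ and $F_0$ is nonatomic, there is a prior with Kullback-Leibler support for which $A$ has $\alpha$-rate at most $r$ and $\Pi_n(A)\to1$ almost surely.*

*Proof.* The function $\Gamma=\Gamma_{\alpha,\phi}$ is nonnegative, convex and nondecreasing, and it is finite on $(-\infty,t^*)$. It therefore has a subgradient $b\ge0$ at $t$. The loss $\psi=\Gamma(t)+b(\phi-t)$ satisfies
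$$\mathbb E\psi(L)\le\Gamma(\mathbb E\phi(L))\le J_\alpha(L),$$
and $d_\psi(f,f_0)\ge\Gamma(t)$ on $A$. Corollary 1 gives part 1.

For part 2, choose $p_j$ and $L_j$ as in the definition of $\Gamma(t)$ with $\sum_jp_jJ_\alpha(L_j)<\ell_\alpha(r)$, and apply Proposition 1. Then $G\subset A$. Since $d_\phi(f_0,f_0)=\phi(1)<t$, Lemma 1 gives $\Pi(A\setminus G)=0$ when $\eta$ is small. □

When the likelihood ratios are uniformly integrable, Theorem 2 detects every negligible set. The sieve in the following proof is of the type used by Barron (1988) and Xing and Ranneby (2008b).

**Theorem 5.** *Suppose that $\sup_{f\in A}F(f>Mf_0)\to0$ as $M\to\infty$. Then $A$ is negligible if and only if the hypotheses of Theorem 2 hold for some $\alpha<1$ with $\phi(u)=\frac\alpha{1-\alpha}(1-u^\alpha)$.*

*Proof.* This loss is admissible, because $\mathbb EL^\alpha\le1$ implies $\|L\|_\alpha\le\mathbb EL^\alpha$. Sufficiency is therefore Theorem 2.

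Conversely, suppose that $E\sqrt{Z_n(A)}\le e^{-2nb}$ for large $n$. Let $W_n\subset\{f_0^n>0\}$ be the event $Z_n(A)>e^{-nb}$. Then $F_0^n(W_n)\le e^{-nb}$. Every $f\in A$ has $F\ll F_0$, so
$$\int_AF^n(W_n^c)\,\Pi(df)=E\big(Z_n(A)1_{W_n^c}\big)\le e^{-nb}.$$
Thus $\mathcal F_n=\{f:F^n(W_n^c)\le e^{-nb/2}\}$ satisfies $\Pi(A\setminus\mathcal F_n)\le e^{-nb/2}$. If $F_0^n(W_n)=0$, then $A\cap\mathcal F_n$ is empty. Otherwise let $q_n=f_0^n1_{W_n}/F_0^n(W_n)$.

Put $y=\int f^\alpha f_0^{1-\alpha}\,d\mu$. Since $y\ge M^{\alpha-1}F(f\le Mf_0)$, we can choose $M$ and then $\alpha\in[1/2,1)$ so that $y\ge e^{-b/8}$ for all $f\in A$. For $f\in A\cap\mathcal F_n$ and large $n$, Hölder's inequality gives
$$\int_{W_n^c}(f^n)^\alpha(f_0^n)^{1-\alpha}\,d\mu^n\le e^{-nb/4}\le y^n/2 .$$
Consequently, for some $c'>0$ that does not depend on $f$, and all large $n$,
$$\Big(\int(f^n)^\alpha q_n^{1-\alpha}\,d\mu^n\Big)^{1/(n\alpha)}\ge2^{-1/(n\alpha)}\,y\,(e^by)^{(1-\alpha)/\alpha}\ge y+c' .$$
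Subtract both sides from one and multiply by $\alpha/(1-\alpha)$. The result is condition (a) with $\mathcal Q_n=\{q_n\}$. □

## 4 Applications

### 4.1 Stronger divergences

For $\alpha>2/3$ the Hellinger threshold no longer grows with the order. What improves instead is the divergence that is controlled. For $1\le M<\infty$ define
$$D_s^M(f)=\begin{cases}D_s(f,f_0),&0<s<1,\\[2pt] \int f\log\min(f/f_0,M)\,d\mu,&s=1,\\[2pt] \frac1{s-1}\log\int f\min(f/f_0,M)^{s-1}\,d\mu,&s>1.\end{cases}$$

**Corollary 2.** *Let $1/2<\alpha<\infty$ and $s=2-1/\alpha$. If $A$ has $\alpha$-rate at most $r$, then $\{f\in A:D_s^M(f)\ge r'\}$ is negligible for all $r'>r$ and $M\ge1$. If $F_0$ is nonatomic, this statement is false for every larger value of $s$.*

*Proof.* According as $s<1$, $s=1$ or $s>1$, let $\phi(u)$ be
$$\frac{u^s-1}{s-1},\qquad u\log\min(u,M),\qquad\text{or}\qquad\frac{u\min(u,M)^{s-1}-1}{s-1}.$$
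Since $s-1=1-1/\alpha$ and $s\le\alpha$, we have $\mathbb E\phi(L)\le\ell_\alpha(D_s(L))\le J_\alpha(L)$. On the set in question, $d_\phi(f,f_0)=\ell_\alpha(D_s^M(f))\ge\ell_\alpha(r')$. Corollary 1 applies.

Now let $s'>s$. Apply Proposition 1 with $L_1=1$, $L_2=L^{(1/2)}$ and equal weights, and take $M=4$. For $f\in G$, the numbers $\exp D_\alpha(f,g)$ and $\exp D_{s'}^M(f)$ are the power means of $1$ and $4$ with exponents $s-1$ and $s'-1$, respectively. The second is strictly larger. Thus $A=G$, $r=D_\alpha(f,g)$ and $r'=D^M_{s'}(f)$ give a counterexample. □

Orders $\alpha=2/3$ and $\alpha=1$ correspond to the Hellinger distance and to the truncated divergence $K(f,f_0)$. A moment condition of the type used by Xing and Ranneby (2008a) already controls a truncated Rényi divergence of order greater than one. The pairing of $\alpha$ with $2-1/\alpha$ also occurs in inequalities between conditional Rényi entropies (Tomamichel et al., 2014).

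### 4.2 Bracketing and metric entropy

**Corollary 3.** *Let $0<\varepsilon<\sqrt2$ and $\delta>0$. Assume Kullback-Leibler support and condition* (ii). *Suppose that, for some $0\le\theta<1$, some $C>0$ and all large $n$, the set $A_\varepsilon\cap\mathcal F_n$ is covered by sets $B_{nj}$ with $\sum_j\Pi(B_{nj})^\theta\le e^{nC}$. Suppose also that one of the following holds:*

1. *each $B_{nj}$ has an upper envelope of integral at most $1+\delta$, and $1+\delta<(1-\varepsilon^2/2)^{-2}$;*
2. *each $B_{nj}$ lies in a Hellinger ball of radius $\delta<\sqrt2$ with center in $\mathbb F$, and $(1-\delta^2/2)^2>1-\varepsilon^2/2$.*

*Then $\Pi_n(A_\varepsilon)\to0$ exponentially fast, almost surely. For nonatomic $F_0$, neither upper limit on $\delta$ can be raised.*

*Proof.* Put $b=(C+1)/(1-\theta)$. The sets of prior mass less than $e^{-nb}$ have total mass at most $e^{-n}$, and at most $e^{n(C+b\theta)}$ sets remain.

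In case 1, the normalized envelope $g$ satisfies $D_2(f,g)\le\log(1+\delta)<r_2(\varepsilon)$. In case 2, the center $g$ satisfies $D_{1/2}(f,g)\le-2\log(1-\delta^2/2)<r_{1/2}(\varepsilon)$. Apply Theorem 2 with the densities $g^n$ and the losses from the proof of Theorem 1.

For optimality, use the examples in Theorem 3. For $\alpha=2$ the set $G$ has the single envelope $(1-\varepsilon^2/2)^{-2}f_0$. For $\alpha=1/2$ it can be placed in a single ball of any radius $\delta<\sqrt2$ with $(1-\delta^2/2)^2<1-\varepsilon^2/2$. □

Case 1 allows $\delta=\varepsilon^2$. Barron et al. (1999) require $\delta<\varepsilon^2/4$, and Xing and Ranneby (2008a) require $\delta\le\varepsilon^2/2$. Case 2 allows $\delta=\varepsilon/\sqrt2$, while the usual triangle inequality argument for arbitrary centers requires $\delta<\varepsilon/2$; see Lemma 1 in Xing and Ranneby (2008b). Walker (2004) allows $\delta<\varepsilon$, but with centers in $A_\varepsilon$. These constants matter at a fixed $\varepsilon$; they play no role if coverings are available at all radii.

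### 4.3 A prior that needs an order below one

Let $f_0=1$ on $[0,1)$, $\varepsilon=1/2$, $g=2\cdot1_{[0,1/2)}$ and $N_j=\lceil e^{j^4}\rceil$. For $j\ge j_0$ and $1\le l\le N_j$, give prior mass $2^{-j}/N_j$ to
$$f_{jl}=\Big(1-\frac1j\Big)g+\frac{N_j}j\,1_{[(l-1)/N_j,\;l/N_j)} ,$$
and put the remaining mass on $f_0$. We have $H(g,f_0)^2=2-\sqrt2$ and $D_{2/3}(f_{jl},g)\le-2\log(1-1/j)$. For large $j_0$, all the $f_{jl}$ lie in $A_\varepsilon$, and Theorem 1 applies with $\alpha=2/3$ and $\mathcal F_n=\mathbb F$.

Now take any sieve satisfying (ii). Let $j=\lfloor\sqrt n\rfloor$, and let $B$ consist of those $f_{jl}$ that lie in $\mathcal F_n$. For large $n$ this is at least half of level $j$. Hence $\Pi(B)\ge e^{-nc}$, and the mean $\bar f$ of $\Pi_B$ is at most $4$. For $\alpha\ge1$,
$$I_n^\alpha(B)\ge I_1^1(B)=\int K(f,\bar f)\,\Pi_B(df)\ge\frac1j\log\frac{N_j}{4j}-1 ,$$
and the right side is of order $n^{3/2}$. So (i) fails for every $\alpha\ge1$ and every finite $r$. Condition (i′) fails too, since it would give $I_n^\alpha(B)\le nr+nc/(\alpha-1)$. The theorem of Xing and Ranneby (2008a) therefore does not apply to this prior with any order or sieve.

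## 5 Discussion

Xing and Ranneby (2008a) suggested studying functions of the likelihood ratio other than powers. We have kept the power in the hypothesis and allowed general functions in the loss. For a nonatomic true distribution, Theorems 2 and 3 show that the valid pairs of an order and a loss are exactly those with $\mathbb E\phi(L)\le J_\alpha(L)$. For the Hellinger distance, $2/3$ is the smallest order that attains the full threshold $-2\log(1-\varepsilon^2/2)$.

Our sharpness statements concern thresholds for a fixed neighborhood of $f_0$. The proof passes from a small sample size $m$ to a larger one, and it does not optimize the exponent of posterior decay. We have not determined the best constants for shrinking neighborhoods.
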